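# OPTIMIZATION OF ALLOCATIONS FOR A MOVING TARGET: THE INFINITELY DIVISIBLE ENVELOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(q)=\mathbf E\,b\big(\int_0^T q(t,\xi_t)\,dt\big)$, where $q\ge0$ is an integrable allocation, $b$ is bounded, nondecreasing and right continuous, and $\xi$ is a continuous Markov process in $\mathbb R^d$ with regular densities. No concavity is assumed. It is proved that the limits of allocations converging weakly to an integrable $q$ are exactly the plans which deliver the effort $q$ continuously or in Poisson doses, or waste it. This determines the upper semicontinuous envelope of $E$. It lies strictly below the value given by the concave envelope of $b$ wherever $E$ does. Optimal plans exist under an integrable bound on mean effort, and satisfy a pointwise multiplier rule when $b$ has a bounded continuous derivative. For a Brownian target and $d\ge2$, allocations independent of time yield exactly the mixtures of exponential doses. For a Brownian target and a bounded rate of search, no doses are possible if $d=1$, some but not all if $d=2$, and all if $d\ge3$.

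Wagner and Stone [14] maximize a separable functional without concavity by passing to the concave envelope of the integrand. In the search problem which motivated that device [1], the target is stationary. The envelope appears because finely divided effort can present the target with any distribution of exposure having a given mean. For moving targets, necessary and sufficient conditions are known when the detection function is concave [3], [12], and first-order necessary conditions are known when it is differentiable [13]. This paper determines what replaces the concave envelope when the target diffuses. Motion makes the exposures in disjoint time intervals asymptotically independent, given the path, so that only infinitely divisible distributions survive. The limits are identified in Theorems 3 and 4, and the envelope in Corollary 5. Theorem 7 gives existence and necessity. Theorems 8 and 9 treat restricted searchers. Remark 6 contains examples, and Remarks 10 and 11 discuss limitations and earlier work.

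Fix $T>0$ and let $D=[0,T]\times\mathbb R^d$. The target is the coordinate process $\xi$ on $C([0,T];\mathbb R^d)$ under a probability $\mathbf P$, with expectation $\mathbf E$. "Weak\*" refers to $L^\infty(\mathbf P)$ unless stated otherwise. Let $\mathscr P$ be the set of finite products $\prod_i f_i(\xi_{t_i})$ with each $f_i$ nonnegative, bounded and continuous.

*Assumption* 1. Throughout we assume:

(i) $\xi$ is a Markov process, not necessarily homogeneous;

(ii) for $s<t$, the pair $(\xi_s,\xi_t)$ has a Lebesgue density;

(iii) for $F\in\mathscr P$, the measure $dt\,\mathbf E[F;\xi_t\in dx]$ on $D$ has a density which is bounded and continuous almost everywhere.

We write $p(t,x)$ for the density in (iii) when $F=1$. The assumption holds when $\xi_0$ has a bounded density and $\xi$ has continuous transition densities with Gaussian upper bounds. This includes Brownian motion and uniformly elliptic diffusions with $C_b^\infty$ coefficients.

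An *allocation* is a nonnegative $q\in L^1(D)$. Its *cost* is $C(q)=\int_Dq$, and its *rate* is $\operatorname{ess\,sup}_t\int q(t,x)\,dx$. Fix a bounded, nondecreasing, right continuous $b$ on $[0,\infty)$. Define the *exposure* and the return by

$$A(q;s,t)=\int_s^tq(r,\xi_r)\,dr,\qquad A(q)=A(q;0,T),\qquad E(q)=\mathbf E\,b(A(q)).$$

For allocations, $q_n\to q$ *weakly* means that $\int fq_n\to\int fq$ for bounded continuous $f$. The same then holds for bounded $f$ which are continuous almost everywhere, so by (iii),

$$\mathbf E[F\,A(q_n;s,t)]\to\mathbf E[F\,A(q;s,t)]\quad\text{for }F\in\mathscr P.\tag{1}$$

The *envelope* $\bar E(q)$ is the supremum of $\limsup E(q_n)$ over all such sequences.

A *plan* is a finite measure $\nu=dt\,dx\,\nu(t,x,dz)$ on $D\times[0,\infty]$. Its mean effort is $q_\nu(t,x)=\nu(t,x,[0,\infty])$, and its cost and rate are those of $q_\nu$. Effort at $z=0$ is delivered continuously, effort at $z\in(0,\infty)$ is delivered in doses of size $z$, and effort at $z=\infty$ is wasted. Precisely, given the path, the exposure $Z(\nu)$ is $\int_0^T\nu(t,\xi_t,\{0\})\,dt$ plus the sum of the points of a Poisson process on $(0,\infty)$ with intensity $z^{-1}\int_0^T\nu(t,\xi_t,dz)\,dt$. Put $E(\nu)=\mathbf E\,b(Z(\nu))$. An allocation $q$ is identified with the plan $q\delta_0$.

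For $\theta>0$ let $k(\theta,z)=(1-e^{-\theta z})/z$, extended continuously by $k(\theta,0)=\theta$ and $k(\theta,\infty)=0$. The *exponent* of $\nu$ is

$$\psi_\nu(t,x,\theta)=\int k(\theta,z)\,\nu(t,x,dz).$$

Given the path, $Z(\nu)$ has Laplace transform $\exp(-\int_0^T\psi_\nu(t,\xi_t,\theta)\,dt)$ and mean at most $A(q_\nu)$. Since $\partial_\theta k=e^{-\theta z}$, a plan is determined by $q_\nu$ and $\psi_\nu$.

We say that allocations $q_n$ *realize* $\nu$ if $q_n\to q_\nu$ weakly and, for all $s<t$ and $\theta>0$,

$$e^{-\theta A(q_n;s,t)}\to\exp\Big(-\int_s^t\psi_\nu(r,\xi_r,\theta)\,dr\Big)\quad\text{weak*}.\tag{2}$$

Then $A(q_n)\to Z(\nu)$ in law, under $\mathbf P$ and under every target law absolutely continuous with respect to $\mathbf P$. By (1), it suffices to check (2) for rational $\theta$ and *dyadic* $s,t$, meaning dyadic rational multiples of $T$. Realization therefore amounts to countably many numerical limits, and diagonal sequences may be used.

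**LEMMA 2.** *Let $s<t$. Suppose $X_n$ depends on the path up to time $s$, $Y_n$ depends on the path from time $t$ on, both sequences are uniformly bounded, and $X_n\to X$, $Y_n\to Y$ weak\*. Then $X_nY_n\to XY$ weak\*.*

*Proof.* It suffices to test against $F_1F_2F_3$, with bounded factors depending on the path over $[0,s]$, $[s,t]$ and $[t,T]$ respectively. Let $P_s,P_t$ be the laws of $\xi_s,\xi_t$. Put $\alpha_n(x)=\mathbf E[F_1X_n\mid\xi_s=x]$ and $\beta_n(y)=\mathbf E[F_3Y_n\mid\xi_t=y]$. By Assumption 1(i) and (ii),

$$\mathbf E[F_1F_2F_3X_nY_n]=\iint\alpha_n(x)\beta_n(y)h(x,y)\,P_s(dx)P_t(dy),$$

with $h\in L^1(P_s\times P_t)$ independent of $n$. The same formula holds for $X,Y$, with the weak\* limits of $\alpha_n,\beta_n$. The integrals converge when $h$ is a finite sum of products, and hence for every $h$ by density.

**THEOREM 3.** *If allocations $q_n$ converge weakly to an allocation $q$, then a subsequence realizes a plan $\nu$ with $q_\nu=q$.*

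*Proof.* Write $A_n(s,t)=A(q_n;s,t)$ and $A(s,t)=A(q;s,t)$. By (1), the joint laws of $(\xi,A_n(s,t))$ are tight. Pass to a subsequence and disintegrate the limits. For all dyadic $s<t$ we obtain a random probability $K_{s,t}$ on $[0,\infty)$ such that $g(A_n(s,t))\to\int g\,dK_{s,t}$ weak\* for bounded continuous $g$. Taking $g(y)=\min(y,R)$, using (1), and letting $R\to\infty$ gives

$$\int y\,K_{s,t}(dy)\le A(s,t)\quad\text{a.s.}\tag{3}$$

Put $N_\theta(s,t)=\int e^{-\theta y}K_{s,t}(dy)$ and $\Psi_\theta=-\log N_\theta$. As a weak\* limit, $N_\theta(s,t)$ depends only on the path over $[s,t]$. By (3) and Jensen's inequality, $0\le\Psi_\theta(s,t)\le\theta A(s,t)$.

For dyadic $s<t'<t<u$,

$$\big|e^{-\theta A_n(s,u)}-e^{-\theta A_n(s,t')}e^{-\theta A_n(t,u)}\big|\le\theta A_n(t',t).$$

By Lemma 2 and (1),

$$\mathbf E|N_\theta(s,u)-N_\theta(s,t')N_\theta(t,u)|\le\theta\,\mathbf EA(t',t).$$

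The same bound holds for $\mathbf E|N_\theta(s,t)-N_\theta(s,t')|$. Letting $t'\uparrow t$ shows that $\Psi_\theta$ is additive. Hence, almost surely and for all rational $\theta$,

$$\Psi_\theta(s,t)=\int_s^t\chi_\theta(r)\,dr,\qquad0\le\chi_\theta(r)\le\theta q(r,\xi_r).$$

Let $I_j^-(r)$ and $I_j^+(r)$ be the left and right neighbors of the dyadic interval of generation $j$ containing $r$. For almost every time and path, $\chi_\theta(r)$ is the limit of $\Psi_\theta(I_j^\pm)/|I_j^\pm|$ with either sign. Thus, for almost every $r$, it is a function of the past and also a function of the future. By the Markov property it equals its conditional expectation given $\xi_r$. Conditioning on $(r,\xi_r)$ under $dr\times\mathbf P$, we get a measurable $\psi$ with $\chi_\theta(r)=\psi(r,\xi_r,\theta)$ almost everywhere.

With $I_j=I_j^+(r)$ we also have

$$\chi_\theta(r)=\lim_j\frac{1-N_\theta(I_j)}{|I_j|}=\lim_j\int k(\theta,y)\,\frac{y\,K_{I_j}(dy)}{|I_j|}.$$

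By (3), the masses of the last measures have upper limit at most $q(r,\xi_r)$. Take a weak limit point on $[0,\infty]$ and put any missing mass at $\infty$. It follows that for almost every $(r,x)$ with $p(r,x)>0$ there is a probability $\pi$ on $[0,\infty]$ with

$$\psi(r,x,\theta)=q(r,x)\int k(\theta,z)\,\pi(dz)\quad\text{for all rational }\theta.$$

The map $\pi\mapsto(\int k(\theta,\cdot)\,d\pi)_\theta$ is a continuous injection of a compact space, so $\pi$ depends measurably on $(r,x)$ where $q>0$. Set $\nu=q\pi$, with $\pi=\delta_0$ where $pq=0$. Then (2) holds, which completes the proof.

The converse under a limit on the rate uses the path condition

$$\sup_{|t-s|\le\delta}|\xi_t-\xi_s|=o(\delta^{1/d})\quad\text{a.s. as }\delta\to0.\tag{4}$$

**THEOREM 4.** *Every plan $\nu$ is realized by allocations whose costs do not exceed that of $\nu$. If (4) holds, their rates may also be kept at most that of $\nu$.*

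*Proof.* If $q_{\nu_i}\to q_\nu$ and $\psi_{\nu_i}(\cdot,\cdot,\theta)\to\psi_\nu(\cdot,\cdot,\theta)$ in $L^1(D)$, the right sides of (2) converge in $L^1(\mathbf P)$, since $p$ is bounded. It then suffices to realize each $\nu_i$. We may therefore round $z$ to a finite subset of $(0,\infty)$, average over a fine grid in $D$, and discard all but finitely many cells. These steps increase neither cost nor rate. So assume

$$\nu=\sum_jc_j1_{I_j\times Q_j}\,\delta_{z_j},$$

where the sum is finite, the $Q_j$ are cubes, and the $I_j$ belong to a partition of $[0,T]$ into equal intervals.

Divide these intervals into slots of length $\delta=\delta_n\to0$. Choose $0<\delta'\le\delta$ so that the modulus of continuity of $\xi$ at $\delta'$ is almost surely $o(\delta^{1/d})$. This is possible by continuity and the Borel–Cantelli lemma. Under (4), take $\delta'=\delta$.

We construct $q_n$ at random, independently in different slots. Consider a slot in the interval $I$, and let $w=\sum_{I_j=I}c_j|Q_j|$. If $w>0$, choose $j$ with $I_j=I$ with probability $c_j|Q_j|/w$, and then a uniform point of $Q_j$. Let $B$ be the ball of volume $w\delta/z_j$ about that point. Put $q_n=z_j/\delta'$ on $B$ during the first $\delta'$ of the slot, and $q_n=0$ otherwise. The slot costs $w\delta$, as it does under $\nu$. If $\delta'=\delta$, its rate is $w$.

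Fix a path, and let $x$ be its position at the start of a slot. Its displacement during $\delta'$ is negligible compared with the radius of $B$. Its exposure in the slot is therefore nonzero with probability $O(\delta)$. If $x$ is not within $O(\delta^{1/d})$ of any $\partial Q_j$, then for each $j$ with $I_j=I$ it receives a full dose of type $j$ with probability

$$1_{Q_j}(x)\,c_j\delta/z_j+o(\delta),$$

and a partial dose with probability $o(\delta)$. Almost every path spends zero time in the $\partial Q_j$, so the excepted slots have total length $o(1)$. Multiplying over slots, the mean of $e^{-\theta A(q_n;s,t)}$ over the construction tends to the right side of (2).

Two independent paths almost surely differ at almost every time. The slots in which one ball could affect both thus have total length $o(1)$. The same computation shows that the mean of the product of their two exponentials tends to the product of the two limits. For bounded $F$, the random number $\mathbf E[Fe^{-\theta A(q_n;s,t)}]$ consequently has the limiting mean required by (2), and variance tending to zero.

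For bounded continuous $f$, the integral $\int fq_n$ is a sum of independent terms of size $O(\delta)$, with mean tending to $\int fq_\nu$. Each of the countably many required limits therefore holds in probability. Along a subsequence all hold almost surely, and any such outcome realizes $\nu$.

Let $m$ be the concave envelope of $b$, and put $M(q)=\mathbf E\,m(A(q))$.

**COROLLARY 5.** *For every allocation $q$:*

(i) $\bar E(q)=\max\{E(\nu):q_\nu=q\}$;

(ii) $\bar E(q)\le M(q)$, *with equality only if* $E(q)=M(q)$.

*If $b$ is continuous, then allocations and plans of cost at most $v$ have the same supremum of $E$. If also (4) holds, the same is true with rate in place of cost.*

*Proof.* A diagonal argument gives $q_n\to q$ weakly with $E(q_n)\to\bar E(q)$. By Theorem 3 and upper semicontinuity of $b$, we have $\bar E(q)\le E(\nu)$ for some $\nu$ with $q_\nu=q$. Conversely, let $q_n$ realize any such $\nu$. Since $b$ is nondecreasing, $\liminf E((1+\varepsilon)q_n)\ge E(\nu)$ for $\varepsilon>0$. Letting $\varepsilon\to0$ along a diagonal proves (i). The assertions about suprema follow directly from Theorem 4.

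For (ii), take $\nu$ attaining (i), and write $Z=Z(\nu)$ and $A=A(q)$. Since $m$ is concave and nondecreasing,

$$\mathbf E[b(Z)\mid\xi]\le\mathbf E[m(Z)\mid\xi]\le m(\mathbf E[Z\mid\xi])\le m(A).$$

Suppose equality holds for a given path. If $Z$ is constant, then $Z\le A$, so $b(A)\ge b(Z)=m(A)$. Otherwise $Z$ has unbounded support. Equality makes $m$ affine, hence constant, on the convex hull of that support. Thus $b(Z)=m(A)$ almost surely. As $Z\le A$ with positive probability, again $b(A)\ge m(A)$. This proves (ii).

*Remark* 6. Let $b=1_{[1,\infty)}$, so that detection requires a unit of exposure, and suppose $A(q)\le\frac12$ almost surely. Then

$$E(q)=0,\qquad M(q)=\mathbf EA(q),\qquad\bar E(q)=\mathbf E\big[1-e^{-A(q)}\big].$$

The last value is attained by $q\delta_1$. For the upper bound we use a theorem of Łuczak, Mieczkowska and Šileikis [11]: if $X_1,\dots,X_n$ are independent, identically distributed and nonnegative, with mean $x\le1/(2n-1)$, then their sum is at least 1 with probability at most $1-(1-x)^n$. Given the path, $Z(\nu)$ is such a sum for every $n$, and we let $n\to\infty$. In this range the envelope of the threshold law is exactly Koopman's exponential law [10].

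Assumption 1(ii) is needed in Theorem 3. Let $\xi$ be stationary and uniform on $[0,1]$, and let $q_n$ equal $1/T$ and $0$ on alternate subintervals of length $1/n$. The limiting exposure is 0 or 1 with equal probabilities, which is not infinitely divisible.

It is also essential that the weak limit be a function. For Brownian motion, let $q_n=n^4$ for $t\le n^{-4}$ on the black cells of a checkerboard of mesh $1/n$ in a cube, and let $q_n=0$ otherwise. Paths starting in the cube have the same two-point limit.

We turn to optimization. Fix $v>0$ and a measurable $U:D\to[0,\infty]$. In the *cost problem*, $E(\nu)$ is maximized over plans with $q_\nu\le U$ and cost at most $v$. In the *rate problem*, cost is replaced by rate. The function $U$ bounds the mean effort, and need not bound the realizing allocations.

If $b$ has a bounded continuous derivative, put $\Delta(a,z)=[b(a+z)-b(a)]/z$, with $\Delta(a,0)=b'(a)$ and $\Delta(a,\infty)=0$. This function is bounded and continuous. For a plan $\nu$, the return per unit of effort from a further dose is

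$$\gamma(t,x,z)=p(t,x)\,\mathbf E[\Delta(Z(\nu),z)\mid\xi_t=x].$$

We use a regular conditional distribution, so that $\gamma$ is continuous in $z$.

**THEOREM 7.** (i) *If $U$ is integrable, both problems have optimal plans.*

(ii) *Suppose $b$ has a bounded continuous derivative, $U$ is arbitrary, and $\nu$ is optimal. Then there is $\lambda\ge0$ such that, for almost every $(t,x)$, the measure $\nu(t,x,\cdot)$ maximizes*

$$\int[\gamma(t,x,z)-\lambda]\,\sigma(dz)$$

*over finite measures $\sigma$ of mass at most $U(t,x)$. Here $\lambda$ is constant in the cost problem and is a function of $t$ in the rate problem.*

(iii) *With $b$ as in (ii), suppose $q$ is optimal among allocations of cost at most $v$. Then for some $\lambda\ge0$ and almost every $(t,x)$,*

$$\gamma(t,x,z)\le\lambda\ \text{ for all }z,\qquad\gamma(t,x,0)=\lambda\ \text{ if }q(t,x)>0.$$

*Under (4), this also holds with rate in place of cost and $\lambda=\lambda(t)$.*

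*Proof.* For (i), a maximizing sequence $\nu_n$ is tight, so we may assume it has a weak limit $\nu$. Since $q_{\nu_n}\le U$, convergence holds against $f(t,x)g(z)$ for bounded measurable $f$ and continuous $g$. Thus $\nu$ is feasible. For fixed $\theta$, the functions $g_n=\psi_{\nu_n}-\psi_\nu$ tend to zero weakly in $L^1(D)$, and $|g_n|\le\theta U$.

The functions $h_n=g_n1_{\{U\le R\}}$ tend to zero weak\* in $L^\infty(D)$. By Assumption 1(ii), $\mathbf E(\int h_n(t,\xi_t)\,dt)^2$ is the integral of $h_n\otimes h_n$ against a fixed element of $L^1(D\times D)$. It tends to zero as in Lemma 2. The remaining part of $\int g_n(t,\xi_t)\,dt$ has $L^1$ norm at most $\theta\|p\|_\infty\int_{U>R}U$. Hence $Z(\nu_n)\to Z(\nu)$ in law, and $\nu$ is optimal because $b$ is upper semicontinuous.

For (ii), let $\nu'$ be feasible and put $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\nu'$. Given the path, we may write $Z(\nu)=Z_0+Y$ and $Z(\nu_\varepsilon)=Z_0+Y'$, where $Z_0,Y,Y'$ are independent exposures for $(1-\varepsilon)\nu$, $\varepsilon\nu$, $\varepsilon\nu'$. Then

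$$\varepsilon^{-1}\mathbf E[b(Z_0+Y')-b(Z_0)\mid\xi]=\int\mathbf E[\Delta(Z_0,y)\mid\xi]\;\varepsilon^{-1}y\,\mathbf P(Y'\in dy\mid\xi).$$

As $\varepsilon\to0$, Laplace transforms show that $Z_0\to Z(\nu)$ in law and that the last measure tends weakly to the restriction of $\int\nu'(t,\xi_t,\cdot)\,dt$ to $[0,\infty)$. The expression is bounded by $\|b'\|_\infty A(q_{\nu'})$. Treating $Y$ likewise and integrating over paths gives

$$0\ge\lim_{\varepsilon\downarrow0}\frac{E(\nu_\varepsilon)-E(\nu)}{\varepsilon}=\int\gamma\,d(\nu'-\nu).$$

Let $\gamma^*=\max_z\gamma$. Moving mass to the least maximizer in $z$ shows that $\nu$ is carried by $\{\gamma=\gamma^*\}$. It also shows that $q_\nu$ maximizes $\int\gamma^*q$ under the constraints. Let $\lambda$ be the essential supremum of $\gamma^*$ on $\{q_\nu<U\}$, or zero if this set is null. In the rate problem, take it separately for each $t$. Then $q_\nu=U$ where $\gamma^*>\lambda$. Also $q_\nu=0$ where $\gamma^*<\lambda$, since otherwise a transfer of effort would increase $\int\gamma^*q$. This proves (ii).

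In (iii), Corollary 5 shows that $q\delta_0$ is optimal among plans. Apply (ii) with $U=\infty$ to finish the proof.

For $U=\infty$, the rule implies that $z\mapsto z\gamma(t,x,z)-\lambda z$ is maximized at zero and at the finite doses used. This is the pointwise multiplier rule of [14] for the conditional return from a dose. The first-order condition of [13] corresponds to $z=0$ in (iii).

From now on, $\xi$ is standard Brownian motion with a bounded initial density, and $\phi_r$ is its heat kernel. For $0\le\psi\in L^1(D)$, extended by zero beyond $T$,

$$r^{-1}\,\mathbf E\Big[1-\exp\Big(-\int_t^{t+r}\psi(s,\xi_s)\,ds\Big)\,\Big|\,\xi_t=x\Big]\to\psi(t,x)\quad\text{in }L^1(D)\tag{5}$$

as $r\downarrow0$. This is clear for continuous $\psi$ of compact support, and the left side is an $L^1$ contraction in $\psi$. Call an allocation or plan *fixed* if it does not depend on $t$.

**THEOREM 8.** *Let $\xi$ be Brownian and $d\ge2$. A plan $\nu$ is realized by fixed allocations if and only if it is fixed and*

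$$\psi_\nu(x,\theta)=\int_{[0,\infty]}\frac{\theta}{1+\theta a}\,\kappa(x,da)\tag{6}$$

*for a kernel $\kappa$ of mass $q_\nu(x)$. The allocations may be chosen with rates at most that of $\nu$.*

The integrand in (6) is the exponent of a unit of effort delivered in exponentially distributed doses of mean $a$.

*Proof.* Suppose fixed $q_n$ realize $\nu$. The function $\mathbf E[e^{-\theta A(q_n;t,t+r)}\mid\xi_t=x]$ does not depend on $t$. By (2) and (5), neither does $\psi=\psi_\nu$. The weak limit $q_\nu$ is also fixed, so $\nu$ is fixed.

Let $\mathscr C$ be the cone of functions $\theta\mapsto\int\theta(1+\theta a)^{-1}\kappa(da)$ with $\kappa$ finite. By compactness of $[0,\infty]$, it is closed under pointwise limits with bounded slopes at zero. Take a continuous $f\ge0$ of compact support. Let $\mathbf E_x$ refer to Brownian motion started at $x$ and run for all time, and put

$$G_n(r,\theta)=\int f(x)\,\mathbf E_x\Big[\Big(1-e^{-\theta\int_0^rq_n(\xi_s)ds}\Big)f(\xi_r)\Big]dx.$$

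Let $H$ be minus one half of the Laplacian. For $\alpha>0$, put $R=(\alpha+H)^{-1/2}$ and $S=Rq_nR\ge0$. If $q_n$ is bounded, the Feynman–Kac formula gives

$$\alpha^2\int_0^\infty e^{-\alpha r}G_n(r,\theta)\,dr=\alpha^2\big\langle Rf,\ \theta S(1+\theta S)^{-1}Rf\big\rangle.$$

By the spectral theorem, the left side belongs to $\mathscr C$, with slope at most $\|f\|_\infty^2\int q_n\,dx$. Truncation extends this conclusion to unbounded $q_n$.

We have $0\le G_n\le\|f\|_2^2$. For $r\le T/2$, apply (2) on $[T/2,T/2+r]$, noting that $p(T/2,\cdot)$ is positive and continuous. It shows that $G_n$ tends to the same expression $G$ with $\theta q_n$ replaced by $\psi$. As in (5), $G(r,\theta)/r$ is bounded and tends to $\int f^2\psi\,dx$ as $r\to0$. Letting $n\to\infty$ and then $\alpha\to\infty$, we obtain $\int f^2\psi(x,\cdot)\,dx\in\mathscr C$. Lebesgue differentiation gives $\psi(x,\cdot)\in\mathscr C$ for almost every $x$, with slope at most $q_\nu(x)$. Put the missing mass at $\infty$. Measurability of $\kappa$ follows as in Theorem 3.

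For the converse, the approximation used in Theorem 4 lets us assume

$$q_\nu=\sum_jc_j1_{Q_j},\qquad\psi=\sum_jc_j1_{Q_j}\frac{\theta}{1+\theta a_j},$$

with finitely many dyadic cubes $Q_j$, $c_j>0$ and $0<a_j<\infty$. Put $g_h=\int_0^h\phi_r\,dr$. As $x\to0$ we have $g_h(x)\sim g(|x|)$, where $g(\rho)=\pi^{-1}\log(1/\rho)$ if $d=2$, and $g(\rho)$ is a constant times $\rho^{2-d}$ if $d\ge3$.

Choose distinct $o_j\in(0,1)^d$, and let $n$ run through powers of 2. About each point of $Q_j\cap n^{-1}(\mathbb Z^d+o_j)$, spread mass $c_jn^{-d}$ uniformly on the shell with radii $\rho$ and $(1+1/n)\rho$, where $c_jn^{-d}g(\rho)=a_j$. Call this a shell of type $j$, and let $q_n$ be the total density. Since $\rho=o(1/n)$, the shells are separated by a constant times $1/n$. Also $q_n\to q_\nu$ weakly, with equal rates for large $n$.

Fix $h>0$. By Newton's theorem, the contribution of a shell of type $j$ to $g_h*q_n$ tends uniformly to $a_j$ on that shell, and is uniformly bounded everywhere. At any point, all shells except the nearest contribute at most a constant times $h$, since $g_h$ is radially decreasing with integral $h$. In particular, $g_T*q_n\le C_0$ for some $C_0$.

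Fix $t$ and $\theta<1/C_0$. For $s<t$, define

$$L_nf(s,x)=\int_0^{t-s}\big(\phi_r*[q_nf(s+r,\cdot)]\big)(x)\,dr.$$

Its norm on bounded functions is at most $C_0$. The function $u_n(s,x)=\mathbf E[e^{-\theta A(q_n;s,t)}\mid\xi_s=x]$ satisfies $u_n+\theta L_nu_n=1$. The corresponding function $u$ with $\psi$ in place of $\theta q_n$ is continuous and satisfies

$$u(s,\cdot)+\int_0^{t-s}\phi_r*[\psi\,u(s+r,\cdot)]\,dr=1.\tag{7}$$

Call a uniformly bounded sequence of functions on the shells *negligible* if it tends to zero uniformly on $s\le t'$ for each $t'<t$. The operators $L_n$ preserve negligibility. Indeed, for $s\le t'$, times within $\varepsilon$ of $t$ contribute $O(\varepsilon)$, uniformly in $n$.

Put $w_n=u/(1+\theta a_j)$ on shells of type $j$. Split the integral defining $\theta L_nw_n$ at $r=h$, and let $n\to\infty$ and then $h\to0$. On shells of type $j$, the part $r<h$ tends to $\theta a_ju/(1+\theta a_j)$. The part $r>h$ tends to the integral in (7). Thus $w_n+\theta L_nw_n-1$ is negligible. The Neumann series for $(1+\theta L_n)^{-1}$ shows that $u_n-w_n$ is negligible.

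Testing $u_n=1-\theta L_nu_n$ against continuous functions of $x$ with compact support now gives $u_n(s,\cdot)\to u(s,\cdot)$ weakly. By Theorem 3, a subsequence realizes some plan with mean effort $q_\nu$. By (5), its exponent equals $\psi$ for small $\theta$, and hence for all $\theta$ by analyticity. That plan is $\nu$, which completes the proof.

**THEOREM 9.** *Let $\xi$ be Brownian and $0<v<\infty$. Consider plans of rate at most $v$, and their realization by allocations of rate at most $v$.*

(i) *If $d=1$, only the plans $q\delta_0$ are realized. In fact, $q_n\to q$ weakly implies $A(q_n;s,t)\to A(q;s,t)$ in $L^2(\mathbf P)$.*

(ii) *If $d=2$, every fixed plan of the form (6) is realized, but no plan $q\delta_z$ with $C(q)>0$ and $0<z<\infty$ is realized.*

(iii) *If $d\ge3$, every plan is realized.*

*Proof.* Brownian motion satisfies (4) when $d\ge3$, so Theorem 4 gives (iii).

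For (i), put $g_n=q_n-q$. The mean square difference of the exposures is

$$2\iint_{s<r<r'<t}\iint g_n(r,x)\,g_n(r',y)\,p(r,x)\,\phi_{r'-r}(y-x)\,dx\,dy\,dr\,dr'.$$

The part $r'-r<h$ is $O(v^2\sqrt h)$, uniformly in $n$. On the rest, the kernel is bounded and continuous almost everywhere, so that part tends to zero. This proves the convergence, and (5) identifies the plan.

The first assertion of (ii) is in Theorem 8. Suppose that $q_n$ realize $q\delta_z$. Dividing effort by $z$, we may assume $z=1$. By restricting time, we may assume that $q_n$ and $q$ vanish outside an interval $I$ whose concentric triple lies in $[0,T]$, with $C(q)$ still positive. Write $A_n=A(q_n)$, let $\|y\|$ be the distance from $y$ to the integers, and put $\eta=1/100$.

Select a moment of exposure $\tau\in I$, an auxiliary $u\in[0,1]$, and a path, according to the probability

$$\mathbf Q_n=\frac{q_n(\tau,\xi_\tau)\,d\tau\,du\,d\mathbf P}{\mathbf EA_n}.$$

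Under $\mathbf P$, the variables $A_n$ converge in law, with their means, to the mixed Poisson variable $Z(q\delta_1)$. Under $\mathbf Q_n$, they converge to its size-biased version. Hence

$$\|A_n\|\to0\ \text{ in }\mathbf Q_n\text{-probability},\qquad\liminf\mathbf Q_n(|A_n-1|<\eta)>0.\tag{8}$$

Let $J$ range over those intervals $\tau\pm[2^{u+l},2^{u+l+1}]$, $l\in\mathbb Z$, which meet $I$. They lie in $[0,T]$. Let $A_J$ be the exposure during $J$, so that $A_n=\sum_JA_J$. We shall prove

$$\mathbf Q_n(\|A_J\|>4\eta\text{ for some }J)\to0,\tag{9}$$

and then show that this contradicts (8).

Let $\mathscr G$ be generated by $\tau$, $u$, $\xi_\tau$ and the positions at the endpoints of the $J$. Given $\mathscr G$, the pieces of path over the $J$ are independent Brownian bridges. Write the conditional expectation of $e^{2\pi iA_J}$ as $\rho_Je^{2\pi ic_J}$, with $\rho_J\ge0$. By (8), $\prod\rho_J\to1$ in probability, so $\sum(1-\rho_J)\to0$. Since $1-\rho_J$ is the conditional mean of $1-\cos2\pi(A_J-c_J)$,

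$$\zeta_n:=\sum_J\mathbf Q_n(\|A_J-c_J\|>\eta\mid\mathscr G)\to0\quad\text{in probability}.\tag{10}$$

For $0<\varepsilon<\frac14$, the *ends* of $J$ are its two extreme subintervals of length $\varepsilon|J|$. Let $W_n$ be the total exposure during all ends. Given $\tau$, any other time lies in an end for a set of $u$ of measure at most $3\varepsilon$. The mean of $W_n$ over $u$ is therefore at most $3\varepsilon A_n$. Since the laws of $A_n$ are tight,

$$\lim_{\varepsilon\to0}\limsup_n\mathbf Q_n(W_n>\eta)=0.\tag{11}$$

Fix $\varepsilon$, condition on $\mathscr G$, and let $\beta$ be the bridge over $J$. Let $\chi$ vanish on the ends, rise linearly to 1 over the adjacent subintervals of length $\varepsilon'|J|$, and equal 1 between them. Put $\beta'=\beta+|J|^{1/2}\chi Y$, where $Y$ is independent and uniform on a disk of radius $R$ about the origin.

On the two ramps, the density of $\beta'$ at each time is at most $1/(\pi\varepsilon|J|)$. Between the ramps it is at most $1/(\pi R^2|J|)$. These bounds use $d=2$. The mean exposure of $\beta'$ outside the ends is thus at most

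$$\frac{2\varepsilon'v}{\pi\varepsilon}+\frac{v}{\pi R^2}.$$

Choose $\varepsilon'<\frac14$ and $R$, depending only on $\varepsilon$ and $v$, so that this is at most $\eta/4$. That exposure then exceeds $\eta$ with probability at most $\frac14$.

By the Cameron–Martin formula, the law of $\beta'$ has a density with respect to that of $\beta$ whose $L^2$ norm is at most $e^{R^2/\varepsilon'}$. So $\|A_J(\beta')-c_J\|>\eta$ has probability at most $e^{R^2/\varepsilon'}\zeta_n^{1/2}$.

Suppose this last bound is at most $\frac14$ and $\|c_J\|>3\eta$. With probability at least $\frac12$, the path $\beta'$ then receives more than $2\eta$ in all, and more than $\eta$ during the ends. On the ends, $\beta'=\beta$. Consequently

$$\mathbf Q_n(\|c_J\|>3\eta\text{ for some }J)\le2\,\mathbf Q_n(W_n>\eta)+o(1).$$

With (10) and (11), this proves (9).

Now fix a path with $|A_n-1|<\eta$. Divide $I$ into consecutive intervals $B_1,\dots,B_6$, each carrying exposure $A_n/6$. Suppose $|B_3|\le|B_4|$. For $\tau\in B_5$, the distances from $\tau$ to points of $B_3$ vary by a factor at most 2. Thus two of the intervals $J$ to the left of $\tau$ cover $B_3$. One of them carries exposure at least $A_n/12$. It carries at most $5A_n/6$, because it misses $B_6$. Hence $\|A_J\|>4\eta$.

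If $|B_4|<|B_3|$, the same argument applies to $\tau\in B_2$ and the interval $B_4$. Given the path, $\tau$ lies in each $B_i$ with probability $\frac16$. So (8) contradicts (9), and the proof is complete.

*Remark* 10. Three limitations remain. Corollary 5 evaluates the envelope at integrable allocations, and not at singular measures, where Remark 6 shows that other laws occur. The rule of Theorem 7 is proved necessary, and no sufficiency is asserted. In the plane under a rate limit, Theorem 9 shows that some doses are possible and others are not, but does not describe all the realized plans.

*Remark* 11. The kernels $K_{s,t}$ are Young measures over path space, and the cumulative exposure under a plan is a Markov additive process in the sense of Çinlar [4].

The closest precedents for the limit theorems come from homogenization. That many small obstacles produce an effective killing rate goes back to work of Kac [8] and of Cioranescu and Murat [5], among others. The shells in Theorem 8 use the same critical scaling. Compactness for potentials independent of time was developed by Dal Maso and Mosco [6], and in probabilistic form by Baxter, Dal Maso and Mosco [2]. In our notation those results concern one value of $\theta$ at a time, whereas a general $b$ requires the possible dependences on $\theta$. Theorems 3, 4 and 8 show that these are the Bernstein functions with slope at most $q$ that vanish at zero, and, for fixed allocations and a Brownian target with $d\ge2$, the complete Bernstein functions among them.

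The spectral representation in a coupling constant is analogous to that used for composite media in [7]. The appearance of exponential doses in the plane is related to the occupation law of Kallianpur and Robbins [9].
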